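\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem*{defn*}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{A Local Empirical Likelihood Estimator That Is Efficient Whenever Any Estimator Is}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a necessary and sufficient condition for efficient estimation in a moment condition model. The maintained assumptions are identification and uniform square integrability of the standardized moments. We construct one local Empirical Likelihood (EL) estimator that attains the local asymptotic minimax bound at every distribution where any estimator attains it. The moment function may be discontinuous, its mean non-differentiable and its covariance singular. Neither stochastic equicontinuity nor an auxiliary estimator is assumed. We also characterize the models in which the EL ratio has a linear-quadratic representation, and show that efficiency does not require this representation. A counterexample shows that pathwise differentiability of the parameter cannot replace our condition.
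\end{abstract}

\section{Introduction}

A moment condition model attaches to each $\theta\in\Theta\subset\R^{d}$ the probability measures under which a known $k\times1$ function $m(X,\theta)$ has mean zero. The data $X_{1},\dots,X_{n}$ are i.i.d.\ from a law $P_{0}$ with
\[
\int m(x,\theta_{0})\,dP_{0}(x)=0 .
\]
Empirical Likelihood (EL) measures the fit of a value $\theta$ by
\begin{equation}\label{eq:EL}
\Lambda_{n}(\theta)=\sup\Big\{\sum_{i=1}^{n}\log np_{i}\ \Big|\ p_{i}\geq0,\ \sum_{i=1}^{n}p_{i}=1,\ \sum_{i=1}^{n}p_{i}m(X_{i},\theta)=0\Big\}.
\end{equation}
For smooth $m$, the maximizer of $\Lambda_{n}$ attains the bound of \citet{Ch87}; see \citet{QL94}.

\citet{Gao14} proposes to avoid derivatives by applying Le Cam's one-step construction to $\Lambda_{n}$. The main results, Theorems 3 and 4 of that paper, state that the resulting local estimator is asymptotically normal and locally asymptotically minimax. They rest on a linear-quadratic representation of $\Lambda_{n}$ and on a given $\sqrt{n}$-consistent auxiliary estimator, and $m$ is assumed continuous in $\theta$. Normality further requires $k=d$ and Differentiability in Quadratic Mean (DQM) of the implied probabilities, and the limit is expressed through $\E\,\partial m/\partial\theta$. We ask which conditions these conclusions really need.

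We make two contributions. The first is an estimator $T_{n}$ that localizes the implied probabilities instead of the likelihood ratio. It is asymptotically normal under a population condition with two parts: the linearized implied density is DQM, and its score can be approximated by linear combinations of the moments at nearby parameter values (Theorem \ref{thm:local}). Over-identification is allowed and the auxiliary estimator is constructed. No continuity of $m$, no Jacobian and no representation of $\Lambda_{n}$ is used.

The second contribution is that this condition cannot be weakened. If some estimator attains the local minimax bound at $P_{0}$, even an estimator designed with knowledge of $P_{0}$, then the condition holds and $T_{n}$ attains the bound as well (Theorem \ref{thm:minimax}). The risk here is maximized over whole $n^{-1/2}$-neighborhoods of $P_{0}$ in the model. If it is computed only along fixed paths, no estimator with such a universal property exists (Theorem \ref{thm:path}).

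The existing theory for non-smooth moments controls the sample moments uniformly in $\theta$. \citet{PP89} do so for simulation and GMM estimators, \citet{CH03} for quasi-posteriors, and \citet{MVV09} and \citet{PS11} for EL and its generalizations. \citet{Fo23} bounds the local supremum of the increments of $m$. The work closest to ours is \citet{PS18}, who base maximum EL estimation with irregular constraints on a uniform local asymptotic normality condition for the EL ratio. They also treat estimated constraints, which we do not. These papers give sufficient conditions. Section \ref{sec:examples} exhibits two kinds of models that lie beyond them and in which $T_{n}$ is efficient. In one, the EL ratio is not asymptotically quadratic. In the other, every maximum EL estimator converges arbitrarily slowly.

Several of our tools are classical. Discretizing an auxiliary estimator, so that pointwise expansions suffice, is due to Le Cam \citep{LY00}. Stochastic approximation also needs only pointwise conditions, given a stable mean field \citep{Sa58}. Our auxiliary estimator combines estimation by tests on a net \citep{LC73,Bi83} with majority voting over blocks \citep{NY83}. Implied probabilities are viewed as a least favorable family by \citet{DR90}, and their linearized form appears in \citet{BB93} and \citet{ABR07}.

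For general semiparametric models, \citet{Kl87} characterizes efficient estimability by the existence of suitable estimators of the influence function, and \citet{vdV91} derives pathwise differentiability from the existence of regular estimators. \citet{RB90} show that pathwise bounds can be unattainable. Theorem \ref{thm:path} uses their idea of a prior spread over infinitely many scales, and finds the same phenomenon in a single scalar estimating equation.

Section 2 introduces the maintained condition and the auxiliary estimator. Section 3 determines when the linear-quadratic representation holds. Section 4 contains the local estimator and the main results. Section 5 gives the two examples and Section 6 concludes. All proofs are in the Appendix.

\section{Empirical Likelihood}

Throughout, $d$ and $k$ are fixed and $m$ is jointly measurable. Expectations are under $P_{0}$ unless indicated. We write $P_{n}$ for the empirical measure, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $L^{2}(P_{0})$, and $L_{0}^{2}$ for the subspace of functions with mean zero. In a limit $\theta\to\theta_{0}$ the value $\theta=\theta_{0}$ is allowed. We set $\Lambda_{n}(\theta)=-\infty$ if (\ref{eq:EL}) is infeasible. When $\Lambda_{n}(\theta)$ is finite, the maximizing weights $\tilde{p}_{i}(\theta)$ are the \emph{implied probabilities}.

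Let $M(\theta)=\E m(X,\theta)$ and $\Sigma(\theta)=\Var m(X,\theta)$, and let $\Sigma^{+}$ denote the Moore--Penrose inverse.

\begin{condition}\label{con:1}
$(i)$ $\theta_{0}$ is an interior point of $\Theta$ and $M(\theta_{0})=0$.

$(ii)$ For every $\epsilon>0$ there are vectors $u_{\theta}$ such that the variables $u_{\theta}^{T}m(X,\theta)$, for $\theta\in\Theta$ with $|\theta-\theta_{0}|\geq\epsilon$, have mean one and are uniformly integrable.

$(iii)$ For $\theta$ near $\theta_{0}$, $\Sigma(\theta)$ is finite and $M(\theta)$ lies in its range. The variables $D_{\theta}=(m(X,\theta)-M(\theta))^{T}\Sigma(\theta)^{+}(m(X,\theta)-M(\theta))$ satisfy
\[
\lim_{a\to\infty}\limsup_{\theta\to\theta_{0}}\E\big[D_{\theta}1\{D_{\theta}>a\}\big]=0 .
\]
\end{condition}

Part $(ii)$ is global identification. It follows from the separation and envelope assumptions in Condition 1 of \citet{Gao14}, with $u_{\theta}=M(\theta)/|M(\theta)|^{2}$. The range requirement in $(iii)$ says that no linear combination of the moments is a non-zero constant. The rest of $(iii)$ gives a central limit theorem at each single $\theta$. It is not listed in \citet{Gao14}, but it holds in that setting when $\Sigma(\theta_{0})$ is nonsingular and the envelope is locally square integrable. Condition \ref{con:1} restricts only the marginal law of each $m(X,\theta)$, so it says nothing about the paths $\theta\mapsto m(x,\theta)$.

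For $\theta$ near $\theta_{0}$, let $\Pi_{\theta}$ be the orthogonal projection of $L_{0}^{2}$ onto the span of the coordinates of $m(\cdot,\theta)-M(\theta)$. Define
\[
s_{\theta}(x)=-M(\theta)^{T}\Sigma(\theta)^{+}\big(m(x,\theta)-M(\theta)\big).
\]
For $g\in L_{0}^{2}$,
\begin{equation}\label{eq:restriction}
\E\big[(1+g(X))\,m(X,\theta)\big]=0\quad\Longleftrightarrow\quad\Pi_{\theta}g=s_{\theta}.
\end{equation}
Thus $1+s_{\theta}$ is the signed density closest to $1$ that satisfies the restriction at $\theta$. We call it the \emph{linearized implied density}. Its sample version is $1+\hat{s}_{\theta}$, where $\hat{s}_{\theta}$ is obtained by replacing $M(\theta)$ and $\Sigma(\theta)$ with the mean and covariance of $m(\cdot,\theta)$ under $P_{n}$.

Maximizing $\Lambda_{n}$ does not give a usable auxiliary estimator under Condition \ref{con:1}. We ask instead how finely the sample can be divided before the evidence against $\theta$ disappears. Let
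\[
\Theta_{n}=\{\theta\in\Theta\cap n^{-1/2}\mathbb{Z}^{d}:|\theta|\leq n\}.
\]
For an integer $1\leq B\leq\sqrt{n}$, form $B$ consecutive blocks of $\lfloor n/B\rfloor$ observations. A block \emph{rejects} $\theta$ if its own log EL ratio at $\theta$ is below $-5k$. Let $B_{n}(\theta)$ be the largest $B$ for which more than half of the blocks reject $\theta$, and let $B_{n}(\theta)=0$ if there is no such $B$. Define
\begin{equation}\label{eq:aux}
\theta_{n}^{*}=\arg\min_{\theta\in\Theta_{n}}B_{n}(\theta),
\end{equation}
with ties broken lexicographically. The set $\Theta_{n}$ is non-empty for large $n$.

\begin{thm}\label{thm:aux}
Suppose that Condition \ref{con:1} holds and that, for some $c_{1},c_{2}>0$,
\[
c_{1}|\theta-\theta_{0}|\leq\|s_{\theta}\|\leq c_{2}|\theta-\theta_{0}|
\]
near $\theta_{0}$. Then $\sqrt{n}(\theta_{n}^{*}-\theta_{0})=O_{p}(1)$.
\end{thm}

\section{Localization of EL}

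\subsection{The Linear-Quadratic Representation}

Theorem 2 of \citet{Gao14} concerns the expansion
\begin{equation}\label{eq:LQ}
\Lambda_{n}\Big(\theta_{0}+\frac{\tau_{n}}{\sqrt{n}}\Big)-\Lambda_{n}(\theta_{0})=\tau_{n}^{T}S_{\theta_{0},n}-\frac{1}{2}\tau_{n}^{T}K_{\theta_{0},n}\tau_{n}+o_{p}(1)
\end{equation}
for all bounded deterministic sequences $\tau_{n}$. It has an exact population counterpart.

\begin{thm}\label{thm:LQ}
Under Condition \ref{con:1}, the following are equivalent.

(a) There are random vectors $S_{\theta_{0},n}=O_{p}(1)$ and bounded deterministic matrices $K_{\theta_{0},n}$ such that (\ref{eq:LQ}) holds for every bounded sequence $\tau_{n}$.

(b) $\Pi_{\theta}\to\Pi_{\theta_{0}}$ in operator norm as $\theta\to\theta_{0}$, and there is a bounded sequence $\ell_{n}$ in $(L_{0}^{2})^{d}$ such that $\|\sqrt{n}\,s_{\theta_{0}+\tau_{n}/\sqrt{n}}-\tau_{n}^{T}\ell_{n}\|\to0$ for every bounded sequence $\tau_{n}$.

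Under (b) one can take $S_{\theta_{0},n}=\sqrt{n}P_{n}\ell_{n}$ and $K_{\theta_{0},n}=\E\ell_{n}\ell_{n}^{T}$.
\end{thm}

The representation therefore forces the entire span of the moments to converge, including directions that carry no information on $\theta$. For estimation we will need this only in the directions of the score.

\begin{condition}\label{con:2}
There is $\ell\in(L_{0}^{2})^{d}$ with nonsingular $K=\E\ell\ell^{T}$ such that, as $\theta\to\theta_{0}$,

$(i)$ $\|s_{\theta}-(\theta-\theta_{0})^{T}\ell\|=o(|\theta-\theta_{0}|)$,

$(ii)$ $\|\ell_{a}-\Pi_{\theta}\ell_{a}\|\to0$ for $a=1,\dots,d$.
\end{condition}

\subsection{Comparison with Other Conditions}

Condition \ref{con:2}$(i)$ is a linearized population form of the DQM assumption (3.5) in \citet{Gao14}. The next result shows that the familiar population assumptions are a special case, with no uniformity over sample paths.

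\begin{prop}\label{pro:classical}
Suppose that Condition \ref{con:1}(i) holds, $\Sigma=\Sigma(\theta_{0})$ is finite and nonsingular, $\E|m(X,\theta)-m(X,\theta_{0})|^{2}\to0$ as $\theta\to\theta_{0}$, and $M$ has a derivative $G$ of rank $d$ at $\theta_{0}$. Then Condition \ref{con:1}(iii) and Condition \ref{con:2} hold, with
\[
\ell=-G^{T}\Sigma^{-1}m(\cdot,\theta_{0}),\qquad K=G^{T}\Sigma^{-1}G .
\]
\end{prop}

\begin{rem}
Both conditions are unchanged if $m(x,\theta)$ is multiplied by an arbitrary measurable invertible matrix $A(\theta)$. Hence they imply neither continuity nor differentiability of $M$.
\end{rem}

\begin{rem}
DQM does not imply Condition \ref{con:2}$(ii)$, even when $k=d$. Let $U\in\R^{2}$ and $V\in\R$ be independent standard normal. Put $m=((U-\theta)^{T}\theta/|\theta|,V)^{T}$ for $\theta\neq0$, and $m=U$ at $\theta_{0}=0$. Then $s_{\theta}=\theta^{T}U$ and $\ell=U$. For $\theta\neq0$, however, $\Pi_{\theta}$ retains only the component of $U$ along $\theta$.
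\end{rem}

\section{Local Estimation}

Let $e_{1},\dots,e_{d}$ be the coordinate vectors and $r_{n}=n^{-1/4}$.

\begin{defn*}
The local EL estimator is computed in four steps.

Step 1. Compute $\theta_{n}^{*}$ from (\ref{eq:aux}).

Step 2. Let $\hat{\ell}$ have coordinates $\hat{\ell}_{a}=r_{n}^{-1}\hat{s}_{\theta_{n}^{*}+r_{n}e_{a}}$, and put $K_{n}=P_{n}\hat{\ell}\hat{\ell}^{T}$.

Step 3. Put $S_{n}=-\sqrt{n}\sum_{i=1}^{n}\tilde{p}_{i}(\theta_{n}^{*})\,\hat{\ell}(X_{i})$.

Step 4. Put $T_{n}=\theta_{n}^{*}+n^{-1/2}K_{n}^{-1}S_{n}$.

If a quantity in Steps 2--4 is undefined, put $T_{n}=\theta_{n}^{*}$.
\end{defn*}

\paragraph*{Step 1}
This is an exhaustive search, with cost polynomial in $n$ and exponential in $d$. Any $\sqrt{n}$-consistent estimator rounded to $\Theta_{n}$ can be used instead. The remaining steps evaluate $m$ at only $d+1$ parameter values.

\paragraph*{Step 2}
The score is read off the implied density at distance $r_{n}$. There the signal has order $r_{n}$ and dominates the sampling error, however much the span of the moments varies. Second differences of $\Lambda_{n}$ at distance $n^{-1/2}$ do not have this protection.

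\paragraph*{Steps 3 and 4}
The estimated score has mean zero under $P_{n}$. Its mean under the implied probabilities measures how far $\theta_{n}^{*}$ is from the efficient estimate, and Step 4 removes this discrepancy. Only consistency of $\hat{\ell}$ is needed, so the remainders in Condition \ref{con:2} may vanish arbitrarily slowly.

\begin{thm}\label{thm:local}
Suppose that Condition \ref{con:1} and Condition \ref{con:2}(i) hold. Then:

(i) $K_{n}\to K$ in probability.

(ii) $\sqrt{n}(T_{n}-\theta_{0})=O_{p}(1)$.

(iii) If Condition \ref{con:2}(ii) also holds, then
\[
\sqrt{n}(T_{n}-\theta_{0})=K^{-1}\frac{1}{\sqrt{n}}\sum_{i=1}^{n}\ell(X_{i})+o_{p}(1)\rightsquigarrow\N(0,K^{-1}),
\]
and $n(T_{n}-\theta_{0})^{T}K_{n}(T_{n}-\theta_{0})\rightsquigarrow\chi_{d}^{2}$.
\end{thm}

To prove a converse, we need a notion of efficiency that does not presuppose Condition \ref{con:2}. As in \citet{St56}, we compare the model with its parametric submodels. A \emph{regular submodel} is a family of probability measures $Q_{\theta}$, for $\theta$ near $\theta_{0}$, such that $\int m(x,\theta)\,dQ_{\theta}=0$ and
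\[
\Big\|\frac{dQ_{\theta}}{dP_{0}}-1-(\theta-\theta_{0})^{T}h\Big\|=o(|\theta-\theta_{0}|)
\]
for a score $h\in(L_{0}^{2})^{d}$ with nonsingular information $J=\E hh^{T}$.

Let $\mathcal{U}_{n}(c)$ be the set of pairs $(Q,\theta)$, with $Q\ll P_{0}$ a probability measure, such that
\[
\int m(x,\theta)\,dQ=0,\qquad|\theta-\theta_{0}|+\Big\|\frac{dQ}{dP_{0}}-1\Big\|\leq\frac{c}{\sqrt{n}} .
\]
A \emph{loss} is a bounded function $W\geq0$ on $\R^{d}$ with convex symmetric sublevel sets. The local risk of an estimator $Z_{n}$ is
\[
R_{n}(Z_{n},W,c)=\sup_{(Q,\theta)\in\mathcal{U}_{n}(c)}\E_{Q}W\big(\sqrt{n}(Z_{n}-\theta)\big).
\]
For every regular submodel and every estimator, the theorem of \citet{Ha72} gives
\begin{equation}\label{eq:LAM}
\lim_{c\to\infty}\liminf_{n\to\infty}R_{n}(Z_{n},W,c)\geq\int W\,d\N(0,J^{-1}).
\end{equation}
We call $Z_{n}$ \emph{efficient at $P_{0}$} if it attains this bound for some regular submodel, that is, if $\limsup_{n}R_{n}(Z_{n},W,c)\leq\int W\,d\N(0,J^{-1})$ for all losses $W$ and all $c$.

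\begin{thm}\label{thm:minimax}
Under Condition \ref{con:1}, the following are equivalent.

(a) Some estimator, which may depend on $P_{0}$, is efficient at $P_{0}$.

(b) Condition \ref{con:2} holds.

(c) $T_{n}$ is efficient at $P_{0}$.

In this case the bound is attained with $J=K$, and $\sqrt{n}(T_{n}-\theta_{n})\rightsquigarrow\N(0,K^{-1})$ under $Q_{n}$ for every $c$ and every sequence $(Q_{n},\theta_{n})\in\mathcal{U}_{n}(c)$.
\end{thm}

The estimator $T_{n}$ depends only on the data, $m$ and $\Theta$. Among the laws satisfying Condition \ref{con:1}, the set on which it is efficient thus contains the corresponding set of every other estimator.

One might hope to enlarge this set by requiring efficiency only along each fixed path through $P_{0}$. The next result shows that the conclusion then fails for every estimator.

\begin{thm}\label{thm:path}
There are a moment function with $d=k=1$, a set $\mathcal{T}\subset\Theta$, and laws $F_{t}$, $t\in\mathcal{T}$, with the following properties.

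(i) Each $P_{0}=F_{t}$ satisfies Condition \ref{con:1} with $\theta_{0}=t$, $M'(\theta_{0})=-1$ and $\Sigma(\theta_{0})=1$. As $\theta\to\theta_{0}$, $m(\cdot,\theta)\to m(\cdot,\theta_{0})$ weakly in $L^{2}(P_{0})$. There is a regular submodel with score $m(\cdot,\theta_{0})$.

(ii) For every estimator sequence $Z_{n}$ there is $t\in\mathcal{T}$ such that
\[
\liminf_{n\to\infty}F_{t}^{n}\big(\sqrt{n}|Z_{n}-t|\leq1\big)\leq\Pr\big(|\N(0,4)|\leq1\big).
\]
\end{thm}

To interpret (i), take densities $1+\epsilon h+o(\epsilon)$ in $L^{2}(P_{0})$ that satisfy the restriction at points $\theta_{\epsilon}\to\theta_{0}$. Weak convergence gives $\theta_{\epsilon}-\theta_{0}=\epsilon\,\E[h\,m(X,\theta_{0})]+o(\epsilon)$. So the parameter is pathwise differentiable, and its variance bound is Chamberlain's value $\Sigma/G^{2}=1$. By (ii), no estimator has the limit $\N(0,1)$ at every $F_{t}$.

\section{Examples}\label{sec:examples}

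\subsection{A Linear Example}

Let $U$ and $V$ be independent standard normal vectors in $\R^{2}$, let $\Theta=\R^{2}$, and put
\[
m(X,\theta)=\begin{pmatrix}U-\theta\\ \theta^{T}V\end{pmatrix},\qquad\theta_{0}=0 .
\]
The third moment degenerates at the true value. The standardized moments are Gaussian, and $1-\theta^{T}U/|\theta|^{2}$ serves in Condition \ref{con:1}$(ii)$, so Condition \ref{con:1} holds. Since $s_{\theta}=\theta^{T}U$ and $\Pi_{\theta}U=U$, Condition \ref{con:2} holds with $\ell=U$, and $T_{n}$ is efficient.

On the other hand, $\Pi_{\theta}$ does not converge, so (\ref{eq:LQ}) fails by Theorem \ref{thm:LQ}. In fact Lemma \ref{lem:EL} gives, for $\tau\neq0$,
\[
-2\Lambda_{n}(\tau/\sqrt{n})=|\sqrt{n}\,\bar{U}-\tau|^{2}+\frac{n(\tau^{T}\bar{V})^{2}}{|\tau|^{2}}+o_{p}(1).
\]
A theory that starts from a quadratic expansion of the EL ratio cannot cover this model, although $m$ is linear.

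\subsection{A Nonlinear Example}

In the second example the representation holds and the moment function is continuous, but global maximization fails.

\begin{prop}\label{pro:slow}
Let $\epsilon_{n}\to0$ be any positive sequence. There is a model with $d=1$, $k=2$ and compact $\Theta$, in which $m$ is bounded and continuous in $\theta$, $M$ is linear, and $T_{n}$ is efficient at $P_{0}$, such that along a subsequence
\[
\Pr\Big(\sup_{|\theta-\theta_{0}|\leq\epsilon_{n}}\Lambda_{n}(\theta)<\sup_{\theta\in\Theta}\Lambda_{n}(\theta)\Big)\to1 .
\]
\end{prop}

\section{Conclusion}

For an identified moment condition model with uniformly square integrable standardized moments, efficient estimation is possible exactly when the linearized implied density is DQM and its score stays close to the span of the moments. A single local EL estimator is efficient in all such cases. Equicontinuity, the linear-quadratic representation and good behavior of the maximum EL estimator are all unnecessary. The results are first-order and concern i.i.d.\ data in fixed dimension. They do not address the finite-sample performance of the estimator.

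\appendix

\section{Proof of Theorems}

For $\theta$ near $\theta_{0}$, let the vector $f_{\theta}$ be an orthonormal basis of the range of $\Pi_{\theta}$. Its dimension is at most $k$. By Condition \ref{con:1}$(iii)$ there are a matrix $C_{\theta}$ of full column rank and a vector $\mu_{\theta}$ such that, almost surely,
\begin{equation}\label{eq:basis}
m(X,\theta)=C_{\theta}\big(f_{\theta}(X)+\mu_{\theta}\big),\qquad s_{\theta}=-\mu_{\theta}^{T}f_{\theta},\qquad|f_{\theta}|^{2}=D_{\theta}.
\end{equation}
In particular $\|s_{\theta}\|=|\mu_{\theta}|$. Both sides of (\ref{eq:restriction}) say that $\E gf_{\theta}=-\mu_{\theta}$, which proves that equivalence.

Put $\xi_{n}(\theta)=\sqrt{n}P_{n}f_{\theta}$, and let $\|\cdot\|_{n}$ be the norm of $L^{2}(P_{n})$. Along any deterministic sequence $\theta_{n}\to\theta_{0}$, the variables $|f_{\theta_{n}}|^{2}$ are uniformly integrable. Hence the weak law for triangular arrays and Lindeberg's theorem apply, and
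\begin{equation}\label{eq:LLN}
P_{n}f_{\theta_{n}}f_{\theta_{n}}^{T}-I=o_{p}(1),\quad\max_{i\leq n}|f_{\theta_{n}}(X_{i})|=o_{p}(\sqrt{n}),\quad\E|\xi_{n}(\theta_{n})|^{2}\leq k .
\end{equation}
Every sequence tending to $\theta_{0}$ has a subsequence of the form $\theta_{0}+\tau_{n_{j}}/\sqrt{n_{j}}$, with $n_{j}$ strictly increasing and either $\tau_{n_{j}}\equiv0$ or $|\tau_{n_{j}}|\to1$. Limits as $\theta\to\theta_{0}$ can therefore be checked along such sequences. Lemmas \ref{lem:EL}--\ref{lem:shift} are stated and proved in Appendix \ref{app:B}.

\subsection*{Proof of Theorem \ref{thm:aux}}

Let $\pi_{b}(\theta)$ be the probability that a block of length $b$ rejects $\theta$. We claim that there are $\epsilon,A,b_{0}>0$ such that, for $b\geq b_{0}$,
\begin{align}
\pi_{b}(\theta)&\leq1/4&&\text{if }|\theta-\theta_{0}|\leq\epsilon\text{ and }b\|s_{\theta}\|^{2}\leq1,\label{eq:t1}\\
\pi_{b}(\theta)&\geq3/4&&\text{if }|\theta-\theta_{0}|\leq\epsilon\text{ and }b\|s_{\theta}\|^{2}\geq A,\label{eq:t2}\\
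\pi_{b}(\theta)&\geq3/4&&\text{if }|\theta-\theta_{0}|>\epsilon.\label{eq:t3}
\end{align}
Consider sequences $b\to\infty$ and $\theta\to\theta_{0}$. If $b\|s_{\theta}\|^{2}\leq1$, then $\E|\xi_{b}(\theta)+\sqrt{b}\mu_{\theta}|^{2}\leq2k$. Lemma \ref{lem:EL}(a) and Markov's inequality then give $\limsup\pi_{b}(\theta)\leq1/5$. If $b\|s_{\theta}\|^{2}\to\infty$, then $\pi_{b}(\theta)\to1$ by Lemma \ref{lem:EL}(b). So (\ref{eq:t1}) and (\ref{eq:t2}) hold with $1/\epsilon=A=b_{0}$ large enough, since otherwise there would be a sequence contradicting one of these limits. Take $\epsilon$ so small that the assumed bounds on $\|s_{\theta}\|$ apply. After enlarging $b_{0}$, (\ref{eq:t3}) follows from Lemma \ref{lem:EL}(c).

For large $n$ all blocks have length at least $b_{0}$. Let $\theta_{n}^{\circ}$ be a point of $\Theta_{n}$ nearest to $\theta_{0}$, so that $n\|s_{\theta_{n}^{\circ}}\|^{2}\leq c_{2}^{2}d$. By (\ref{eq:t1}) and Hoeffding's inequality, for any integer $B^{\circ}\geq c_{2}^{2}d$,
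\begin{equation}\label{eq:near}
\Pr\big(B_{n}(\theta_{n}^{\circ})\geq B^{\circ}\big)\leq\sum_{B\geq B^{\circ}}e^{-B/8}.
\end{equation}

Put $\kappa=c_{1}^{2}/(2A)$ and let $\rho$ be large. For $\theta=\theta_{0}+\tau/\sqrt{n}\in\Theta_{n}$ with $|\tau|\geq\rho$, let $B(\theta)=\lfloor\min(\sqrt{n},\kappa|\tau|^{2})\rfloor$. The corresponding block length $b$ is at least $n/(2B(\theta))$. If $|\theta-\theta_{0}|\leq\epsilon$, this gives $b\|s_{\theta}\|^{2}\geq A$. Thus (\ref{eq:t2}) or (\ref{eq:t3}) applies, and $\Pr(B_{n}(\theta)<B(\theta))\leq e^{-B(\theta)/8}$. The probability that $B_{n}(\theta)<B(\theta)$ for some such $\theta$ is at most
\begin{equation}\label{eq:far}
e^{1/8}\sum_{\tau\in\mathbb{Z}^{d}-\sqrt{n}\theta_{0},\ |\tau|\geq\rho}e^{-\kappa|\tau|^{2}/8}+e^{1/8}\,\#\Theta_{n}\,e^{-\sqrt{n}/8}.
\end{equation}
The first term tends to zero as $\rho\to\infty$, uniformly in $n$. The second tends to zero as $n\to\infty$, because $\#\Theta_{n}$ grows polynomially.

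Take $B^{\circ}=\lfloor\kappa\rho^{2}\rfloor$. For large $n$, outside the events bounded in (\ref{eq:near}) and (\ref{eq:far}), every point with $|\tau|\geq\rho$ satisfies $B_{n}(\theta)\geq B^{\circ}>B_{n}(\theta_{n}^{\circ})$. Such a point is not $\theta_{n}^{*}$. Let $n\to\infty$ and then $\rho\to\infty$. \qed

\subsection*{Proof of Theorem \ref{thm:LQ}}

Take finitely many sequences $\theta_{n}=\theta_{0}+\tau_{n}/\sqrt{n}$ with $\tau_{n}$ and $\sqrt{n}\mu_{\theta_{n}}$ bounded. Every subsequence has a further subsequence along which the dimensions of the $f_{\theta_{n}}$ are constant, and $\tau_{n}$, $\sqrt{n}\mu_{\theta_{n}}$ and all covariances between the bases, including $f_{\theta_{0}}$, converge. The vectors $\xi_{n}(\theta_{n})$ and $\xi_{n}(\theta_{0})$ then converge jointly to centered Gaussian vectors $\xi$ and $\xi_{0}$. With $\nu=\lim\sqrt{n}\mu_{\theta_{n}}$, Lemma \ref{lem:EL}(a) gives, jointly for these sequences,
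\begin{equation}\label{eq:limit}
-2\big(\Lambda_{n}(\theta_{n})-\Lambda_{n}(\theta_{0})\big)\rightsquigarrow H+2\nu^{T}\xi+|\nu|^{2},\qquad H=|\xi|^{2}-|\xi_{0}|^{2}.
\end{equation}
The formula for Gaussian fourth moments yields
\begin{equation}\label{eq:HS}
\Var H=2\lim\operatorname{tr}\big(\Pi_{\theta_{n}}+\Pi_{\theta_{0}}-2\Pi_{\theta_{n}}\Pi_{\theta_{0}}\big)=2\lim\|\Pi_{\theta_{n}}-\Pi_{\theta_{0}}\|_{HS}^{2}\leq4k .
\end{equation}
Since the ranks are bounded, the Hilbert--Schmidt and operator norms are equivalent here.

Assume (b). Then $\sqrt{n}\mu_{\theta_{n}}$ is bounded and the two projections eventually have the same rank. So $H$ has mean and variance zero, which shows that $|\xi_{n}(\theta_{n})|^{2}-|\xi_{n}(\theta_{0})|^{2}=o_{p}(1)$. Also,
\[
\sqrt{n}\mu_{\theta_{n}}^{T}\xi_{n}(\theta_{n})=-nP_{n}s_{\theta_{n}}=-\tau_{n}^{T}\sqrt{n}P_{n}\ell_{n}+o_{p}(1),
\]
and $n|\mu_{\theta_{n}}|^{2}=\|\tau_{n}^{T}\ell_{n}\|^{2}+o(1)$. Lemma \ref{lem:EL}(a) now gives (\ref{eq:LQ}).

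Assume (a). Since $\Lambda_{n}(\theta_{0})=O_{p}(1)$, we have $\Lambda_{n}(\theta_{n})=O_{p}(1)$. By Lemma \ref{lem:EL}(b), $\sqrt{n}\mu_{\theta_{n}}$ is bounded whenever $\tau_{n}$ is. Suppose that $\tau_{n}=\sum_{a}x_{n,a}\tau_{n}^{(a)}$, a finite sum with all terms bounded. Pass to a subsequence as above along which $x_{n,a}\to x_{a}$ and $K_{\theta_{0},n}$ converges. In the corresponding combination of the expansions (\ref{eq:LQ}), the vector $S_{\theta_{0},n}$ cancels. By (\ref{eq:limit}),
\[
\Big(H-\sum_{a}x_{a}H^{(a)}\Big)+2\Big(\nu^{T}\xi-\sum_{a}x_{a}\nu^{(a)T}\xi^{(a)}\Big)
\]
is almost surely constant. The first bracket is an even function of a centered Gaussian vector and the second is odd. By symmetry of the Gaussian law, each bracket has variance zero.

Apply this to the sequence $N\tau_{n}$, written as $N$ times $\tau_{n}$. The even part and (\ref{eq:HS}) give $\limsup\|\Pi_{\theta_{n}}-\Pi_{\theta_{0}}\|_{HS}^{2}\leq2k/N^{2}$. As $N$ is arbitrary, the projections converge. Next apply it to $\tau_{n}=\sum_{a}\tau_{n,a}e_{a}$, and put $\ell_{n,a}=\sqrt{n}\,s_{\theta_{0}+e_{a}/\sqrt{n}}$. The variance of the odd bracket is $\lim\|\sqrt{n}s_{\theta_{n}}-\tau_{n}^{T}\ell_{n}\|^{2}$, so this limit is zero along every such subsequence. This proves (b). \qed

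\subsection*{Proof of Theorem \ref{thm:local}}

Condition \ref{con:2}$(i)$ implies the hypothesis of Theorem \ref{thm:aux}. For fixed $\rho$, the number of points of $\Theta_{n}$ within $\rho/\sqrt{n}$ of $\theta_{0}$ is bounded in $n$. By a union bound, an $o_{p}(1)$ statement holds at $\theta_{n}^{*}$ if it holds at every deterministic sequence $\theta_{n}=\theta_{0}+\tau_{n}/\sqrt{n}$ with bounded $\tau_{n}$. We therefore replace $\theta_{n}^{*}$ by such a sequence.

(i) Let $\vartheta=\theta_{n}+r_{n}e_{a}$, which lies in $\Theta$ for large $n$. Let $\bar{f}$ and $\hat{V}$ be the mean and covariance of $f_{\vartheta}$ under $P_{n}$. By (\ref{eq:LLN}), $\bar{f}=O_{p}(n^{-1/2})$ and $\hat{V}=I+o_{p}(1)$. When $\hat{V}$ is invertible, $C_{\vartheta}^{T}(C_{\vartheta}\hat{V}C_{\vartheta}^{T})^{+}C_{\vartheta}=\hat{V}^{-1}$. At the sample points we then have
\[
\hat{s}_{\vartheta}=-(\mu_{\vartheta}+\bar{f})^{T}\hat{V}^{-1}(f_{\vartheta}-\bar{f}).
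\]
Since $|\mu_{\vartheta}|=O(r_{n})$, it follows that $\|\hat{s}_{\vartheta}-s_{\vartheta}\|_{n}=o_{p}(r_{n})+O_{p}(n^{-1/2})=o_{p}(r_{n})$.

Next, $(\vartheta-\theta_{0})/r_{n}\to e_{a}$, so $\|s_{\vartheta}/r_{n}-\ell_{a}\|\to0$. By Markov's inequality the same holds in probability for $\|\cdot\|_{n}$. Therefore
\begin{equation}\label{eq:score}
\|\hat{\ell}_{a}-\ell_{a}\|_{n}=o_{p}(1),
\end{equation}
and $K_{n}=P_{n}\ell\ell^{T}+o_{p}(1)=K+o_{p}(1)$.

(ii) Since $P_{n}\hat{\ell}=0$,
\[
S_{n}=-\frac{1}{n}\sum_{i=1}^{n}\sqrt{n}\big(n\tilde{p}_{i}(\theta_{n})-1\big)\hat{\ell}(X_{i}).
\]
Use Lemma \ref{lem:EL}(a), (\ref{eq:score}) and the Cauchy--Schwarz inequality, and then the weak law for the uniformly integrable array $\ell f_{\theta_{n}}^{T}$. This gives
\begin{align*}
S_{n}&=\E[\ell f_{\theta_{n}}^{T}]\big(\xi_{n}(\theta_{n})+\sqrt{n}\mu_{\theta_{n}}\big)+o_{p}(1)\\
&=\sqrt{n}P_{n}\Pi_{\theta_{n}}\ell-\sqrt{n}\,\E[\ell s_{\theta_{n}}]+o_{p}(1)\\
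&=\sqrt{n}P_{n}\Pi_{\theta_{n}}\ell-K\tau_{n}+o_{p}(1).
\end{align*}
Consequently
\[
\sqrt{n}(T_{n}-\theta_{0})=\tau_{n}+K_{n}^{-1}S_{n}=K^{-1}\sqrt{n}P_{n}\Pi_{\theta_{n}}\ell+o_{p}(1).
\]
The leading term has mean zero and covariance at most $K^{-1}$. It is therefore bounded in probability, simultaneously over any bounded number of lattice points.

(iii) The variance of $\sqrt{n}P_{n}(\ell_{a}-\Pi_{\theta_{n}}\ell_{a})$ tends to zero by Condition \ref{con:2}$(ii)$. This proves the expansion. The two limits follow from the central limit theorem and (i). \qed

\subsection*{Proof of Theorem \ref{thm:minimax}}

We use two parts of the theorem of \citet{Ha72}, in the form given by \citet[Theorem 8.11, Lemmas 8.13 and 8.14]{vdV98}. Let a parametric model have root densities that are DQM at $\theta_{0}$, with score $h$ and nonsingular information $J$. First, the local minimax risk over $|\theta-\theta_{0}|\leq c/\sqrt{n}$, as $n\to\infty$ and then $c\to\infty$, is at least $\int W\,d\N(0,J^{-1})$. Second, an estimator $Z_{n,a}$ of the coordinate $\theta_{a}$ that attains this bound for the loss $\min(1,x_{a}^{2})$ satisfies $\sqrt{n}(Z_{n,a}-\theta_{0,a})=(J^{-1}\sqrt{n}P_{n}h)_{a}+o_{p}(1)$.

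A regular submodel has DQM root densities, because $|\sqrt{1+g}-1-g/2|\leq\min(|g|,g^{2})$ for $g\geq-1$. Its members with $|\theta-\theta_{0}|\leq c/\sqrt{n}$ lie in $\mathcal{U}_{n}(c')$ for some $c'$ and all large $n$. This also justifies (\ref{eq:LAM}).

\emph{(a) implies (b).} Let $Z_{n}$ be efficient, with submodel score $h$ and information $J$. By the second part of H\'{a}jek's theorem,
\[
\sqrt{n}(Z_{n}-\theta_{0})=J^{-1}\sqrt{n}P_{n}h+o_{p}(1).
\]
Take $(Q_{n},\theta_{n})\in\mathcal{U}_{n}(c)$ with $dQ_{n}/dP_{0}=1+g_{n}$, and define the bounded sequence
\[
\beta_{n}=\sqrt{n}\big(J^{-1}\E[hg_{n}]-(\theta_{n}-\theta_{0})\big).
\]
By Lemma \ref{lem:shift}, $\sqrt{n}(Z_{n}-\theta_{n})-\beta_{n}\rightsquigarrow\N(0,J^{-1})$ under $Q_{n}$. A non-zero shift of a centered normal variable strictly increases the expectation of $\min(1,x^{2})$. Efficiency therefore forces $\beta_{n}\to0$, that is,
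\begin{equation}\label{eq:unbiased}
\E[hg_{n}]=J(\theta_{n}-\theta_{0})+o(n^{-1/2})
\end{equation}
for every $c$ and every such sequence.

Now fix $\theta_{n}=\theta_{0}+\tau_{n}/\sqrt{n}$ with $\tau_{n}$ bounded. Applying (\ref{eq:restriction}) to the submodel gives
\begin{equation}\label{eq:proj}
\big\|\sqrt{n}s_{\theta_{n}}-\Pi_{\theta_{n}}(\tau_{n}^{T}h)\big\|\to0 .
\end{equation}
For a coordinate $a$, let
\[
v_{n}=\sqrt{n}s_{\theta_{n}}+(I-\Pi_{\theta_{n}})(\tau_{n}^{T}h+h_{a}).
\]
This is a linear combination of $f_{\theta_{n}}$ and $h$ with bounded coefficients, so the $v_{n}^{2}$ are uniformly integrable. Let $\tilde{v}_{n}$ be given by Lemma \ref{lem:positive} with bound $\sqrt{n}$, and put $g_{n}=\tilde{v}_{n}/\sqrt{n}$. For large $n$, $1+g_{n}$ is a probability density and $\Pi_{\theta_{n}}g_{n}=s_{\theta_{n}}$. By (\ref{eq:restriction}), it defines together with $\theta_{n}$ a member of $\mathcal{U}_{n}(c)$ for a fixed $c$.

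By (\ref{eq:proj}), $\sqrt{n}g_{n}=\tau_{n}^{T}h+(I-\Pi_{\theta_{n}})h_{a}+o(1)$ in $L^{2}(P_{0})$. The $a$-th coordinate of (\ref{eq:unbiased}) thus reads $\|(I-\Pi_{\theta_{n}})h_{a}\|^{2}\to0$. This is Condition \ref{con:2}$(ii)$ with $\ell=h$. Inserting it in (\ref{eq:proj}) gives Condition \ref{con:2}$(i)$. Since that condition determines $\ell$ uniquely, $J=K$.

\emph{(b) implies (c).} For $\theta\neq\theta_{0}$, apply the construction of Lemma \ref{lem:positive} to $v_{\theta}=s_{\theta}/|\theta-\theta_{0}|$ with bound $1/|\theta-\theta_{0}|$. The densities $1+|\theta-\theta_{0}|\tilde{v}_{\theta}$, together with $Q_{\theta_{0}}=P_{0}$, form a regular submodel with score $\ell$ and information $K$.

For any sequence $(Q_{n},\theta_{n})\in\mathcal{U}_{n}(c)$ with densities $1+g_{n}$, Condition \ref{con:2} and (\ref{eq:restriction}) give
\[
\E[\ell g_{n}]=\E[\ell s_{\theta_{n}}]+\E[(\ell-\Pi_{\theta_{n}}\ell)g_{n}]=K(\theta_{n}-\theta_{0})+o(n^{-1/2}).
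\]
By Theorem \ref{thm:local}(iii) and Lemma \ref{lem:shift}, $\sqrt{n}(T_{n}-\theta_{n})\rightsquigarrow\N(0,K^{-1})$ under $Q_{n}$. A loss is continuous almost everywhere, since its discontinuities lie on the boundaries of countably many convex sets. So the risks converge along every such sequence. Choosing sequences that nearly attain the supremum gives $R_{n}(T_{n},W,c)\to\int W\,d\N(0,K^{-1})$.

That (c) implies (a) is immediate. \qed

\subsection*{Proof of Theorem \ref{thm:path}}

The moment function will contain an extra noise term that changes from one scale around $\theta_{0}$ to the next. The finer scales are hidden among so many decoys that the sample cannot locate them.

\emph{The model.} Let $\Theta=[0,1)$. Let $N_{1},N_{2},\dots$ be multiples of $3$, with $N_{i}=6i$ for odd $i$; the even terms are chosen below. Put $w_{0}=1$ and $w_{i}=1/(N_{1}\cdots N_{i})$. The \emph{cells of level $i$} are the intervals $[lw_{i},(l+1)w_{i})\subset\Theta$ with $l$ an integer. Let $\mathcal{T}$ consist of the numbers $t=\sum_{i\geq1}\omega_{i}w_{i}$ whose integer digits satisfy $N_{i}/3\leq\omega_{i}<2N_{i}/3$. Each such $t$ lies in the middle third of every cell that contains it.

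The cells of level $2j$, for $j\geq0$, form generation $j$ of a tree ordered by inclusion. Write $c_{j}(\theta)$ for the node of generation $j$ containing $\theta$. An observation is a family $X=(Y_{c})$ of real numbers indexed by the nodes, and
\[
m(X,\theta)=\lim_{L\to\infty}\frac{1}{L}\sum_{j<L}Y_{c_{j}(\theta)}-\theta ,
\]
with $m=0$ if there is no finite limit. This function is jointly measurable.

For $t\in\mathcal{T}$, let $a_{j}$ be the left endpoint of its cell of level $2j+3$. Let $U$, the $V_{j}$ and the $\eta_{c}$ be independent standard normal variables. Define $F_{t}$ by
\begin{align}
Y_{c_{j}(t)}&=a_{j}+U+2V_{j},\label{eq:true}\\
Y_{c}&=Y_{\mathrm{parent}(c)}+2^{-j}\eta_{c}\quad\text{for the other nodes of generation }j.\label{eq:decoy}
\end{align}

\emph{Proof of (i).} Almost surely $m(X,t)=U$. For $\theta\in c_{j}(t)\setminus c_{j+1}(t)$, almost surely
\[
m(X,\theta)=a_{j}-\theta+U+2V_{j}+\sum_{i>j}2^{-i}\eta_{c_{i}(\theta)} .
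\]
Here $|\theta-t|\geq w_{2j+2}/3$, so $|a_{j}-t|\leq3|\theta-t|/N_{2j+3}$. Since $j\to\infty$ as $\theta\to t$, we get $M'(t)=-1$. Also $|M(\theta)|\geq|\theta-t|/2$ for all $\theta$. The moments are Gaussian with variances between $1$ and $6$, so Condition \ref{con:1} holds. Weak convergence follows because the $V_{j}$ are orthonormal. Finally, $\E[U\,m(X,\theta)]=1$ for all $\theta$. Hence the densities $\exp(-M(\theta)U-M(\theta)^{2}/2)$ form a regular submodel with score $U$.

\emph{Choice of the even terms.} Give $t$ the prior under which its digits are independent and uniform on their ranges. Suppose that $N_{1},\dots,N_{2j+1}$ are fixed. Choose a sample size $n_{j}$, larger than the previous ones, with $\sqrt{n_{j}}\,w_{2j+1}\geq2^{j}$. Choose a multiple $G_{j}$ of $3$ such that
\[
v_{j}:=w_{2j+1}/G_{j}\leq2^{-j}/\sqrt{n_{j}} .
\]
We will set $N_{2j+2}=G_{j}q_{j}$ for a large integer $q_{j}$. Let $t_{j}$ be $t$ rounded down to a multiple of $v_{j}$. Then $t_{j}$ determines $c_{0}(t),\dots,c_{j}(t)$ and $a_{0},\dots,a_{j-1}$. The numbers $t$, $a_{j}$ and $a_{j+1}$ lie in $[t_{j},t_{j}+v_{j})$. Given $t_{j}$, the node $c_{j+1}(t)$ is uniform on the $q_{j}$ nodes of generation $j+1$ in this interval.

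Let $F_{t,j}$ be the law obtained by using (\ref{eq:true}) only in generations $0,\dots,j$ and (\ref{eq:decoy}) at all other nodes. We compare the joint laws of $(t_{j},X_{1},\dots,X_{n})$ when the sample is drawn from $F_{t,j}$ and from $F_{t,j+1}$, for $n\leq n_{j}$.

First replace $a_{j}$ and $a_{j+1}$ by $t_{j}$ in both laws. This shifts at most $2n$ independent normal variables of variance $4$ by at most $v_{j}$. It changes each joint law by at most $\sqrt{n}\,v_{j}\leq2^{-j}$ in total variation.

After this replacement, condition on $t_{j}$. The first law no longer depends on $t$. With respect to it, the second has density $q_{j}^{-1}\sum_{c}L_{c}$, where $c$ runs over the $q_{j}$ candidate nodes. The factor $L_{c}$ is the product, over the $n$ observations, of the ratio of two nondegenerate normal densities: that of $Y_{c}$ given its ancestors under (\ref{eq:true}), and that under (\ref{eq:decoy}).

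Under the first law, given the values at the common ancestors, the $L_{c}$ are i.i.d.\ with mean one. The joint law of one $L_{c}$ and those values does not depend on $q_{j}$. The conditional law of large numbers in $L^{1}$ and dominated convergence give $\E|q_{j}^{-1}\sum_{c}L_{c}-1|\to0$ as $q_{j}\to\infty$. There are only finitely many values of $t_{j}$ and of $n\leq n_{j}$. We fix $q_{j}$ so that this expectation is at most $2^{-j}$ for all of them. The two original joint laws are then within $3\cdot2^{-j}$ in total variation.

\emph{Proof of (ii).} Take $n=n_{j}$. For $i\geq j$, $t_{j}$ is a function of $t_{i}$. Summing the preceding bounds shows that the joint laws of $(t_{j},X_{1},\dots,X_{n})$ under $F_{t,j}$ and $F_{t,i}$ are within $6\cdot2^{-j}$. The laws $F_{t,i}$ and $F_{t}$ agree on generations $0,\dots,i$, and events depending on finitely many generations generate the $\sigma$-field. So the same bound holds with $F_{t}$ in place of $F_{t,i}$.

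Let $\vartheta$ be $t_{j}$ plus an independent uniform variable on $[0,v_{j})$. Replace $a_{j}$ by $\vartheta$ in $F_{t,j}$, at a further cost of $2^{-j}$. Condition on the first $2j+1$ digits. Then $\vartheta$ is uniform on an interval of length $w_{2j+1}/3\geq2^{j}/(3\sqrt{n})$. The sample is a function of $n$ independent $\N(\vartheta,4)$ variables, with average $\bar{y}$, and of noise independent of these variables and of $\vartheta$.

Given those variables and the noise, $\vartheta$ has the law $\N(\bar{y},4/n)$ restricted to the interval. The effect of this restriction in total variation tends to zero in probability as $j\to\infty$. An interval of given length has the largest normal probability when it is centered at the mean. Since $t$, $t_{j}$ and $\vartheta$ are within $2^{-j}/\sqrt{n}$ of each other, the prior average of $F_{t}^{n}(\sqrt{n}|Z_{n}-t|\leq1)$ at $n=n_{j}$ is at most $\Pr(|\N(0,4)|\leq1)+o(1)$. Fatou's lemma gives a value $t$ satisfying (ii). \qed

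\section{Other Technical Details}\label{app:B}

\subsection*{EL along a Deterministic Sequence}

Part (a) below is the argument of \citet{Ow90} for a triangular array. The lemma holds along any sequence of sample sizes tending to infinity.

\begin{lem}\label{lem:EL}
Assume Condition \ref{con:1} and let $\theta_{n}\in\Theta$ be deterministic.

(a) Suppose that $\theta_{n}\to\theta_{0}$ and $\sqrt{n}\mu_{\theta_{n}}$ is bounded. With $y_{n}=\xi_{n}(\theta_{n})+\sqrt{n}\mu_{\theta_{n}}$, we have $-2\Lambda_{n}(\theta_{n})=|y_{n}|^{2}+o_{p}(1)$ and
\[
\frac{1}{n}\sum_{i=1}^{n}\Big[\sqrt{n}\big(n\tilde{p}_{i}(\theta_{n})-1\big)+y_{n}^{T}f_{\theta_{n}}(X_{i})\Big]^{2}=o_{p}(1).
\]

(b) If $\theta_{n}\to\theta_{0}$ and $\sqrt{n}|\mu_{\theta_{n}}|\to\infty$, then $\Lambda_{n}(\theta_{n})\to-\infty$ in probability.

(c) If $\inf_{n}|\theta_{n}-\theta_{0}|>0$, then $\Lambda_{n}(\theta_{n})\to-\infty$ in probability.
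\end{lem}

\begin{proof}
If all $1+u^{T}m(X_{i},\theta)$ are positive, Jensen's inequality gives $\sum_{i}\log[np_{i}(1+u^{T}m(X_{i},\theta))]\leq0$ for all feasible weights. Hence
\begin{equation}\label{eq:dual}
-\Lambda_{n}(\theta)\geq\sum_{i}\log\big(1+u^{T}m(X_{i},\theta)\big).
\end{equation}

(a) By (\ref{eq:basis}) we may use the moments $z_{i}=f_{\theta_{n}}(X_{i})+\mu_{\theta_{n}}$. By (\ref{eq:LLN}), uniformly for $\lambda$ in bounded sets,
\[
\sum_{i}\log(1+\lambda^{T}z_{i}/\sqrt{n})=\lambda^{T}y_{n}-|\lambda|^{2}/2+o_{p}(1).
\]
The left side is concave and $y_{n}=O_{p}(1)$. So, with probability tending to one, it has a stationary point $\hat{\lambda}=y_{n}+o_{p}(1)$. The weights $1/[n(1+\hat{\lambda}^{T}z_{i}/\sqrt{n})]$ are then feasible and give equality in (\ref{eq:dual}). They are therefore the implied probabilities. Both claims follow, using $\max_{i}|\hat{\lambda}^{T}z_{i}|=o_{p}(\sqrt{n})$.

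(b) Let $\zeta=\mu_{\theta_{n}}^{T}f_{\theta_{n}}/|\mu_{\theta_{n}}|$. Then $\zeta+|\mu_{\theta_{n}}|$ is a linear combination of the moments. Fix $a>0$. Once $\sqrt{n}|\mu_{\theta_{n}}|\geq a$, (\ref{eq:dual}) gives, with probability tending to one,
\[
-\Lambda_{n}(\theta_{n})\geq\sum_{i}\log\Big(1+\frac{a\zeta(X_{i})}{\sqrt{n}}+\frac{a^{2}}{n}\Big)=a\sqrt{n}P_{n}\zeta+\frac{a^{2}}{2}+o_{p}(1).
\]
The variable $\sqrt{n}P_{n}\zeta$ has mean zero and variance one, and $a$ is arbitrary.

(c) Let $\zeta_{i}=u_{\theta_{n}}^{T}m(X_{i},\theta_{n})$. Uniform integrability gives $\max_{i}|\zeta_{i}|=o_{p}(n)$, $n^{-1}\sum_{i}|\zeta_{i}|=O_{p}(1)$ and $n^{-1}\sum_{i}\zeta_{i}=1+o_{p}(1)$. Thus, for every $a>0$ and with probability tending to one, $-\Lambda_{n}(\theta_{n})\geq\sum_{i}\log(1+a\zeta_{i}/n)=a+o_{p}(1)$.
\end{proof}

\subsection*{Local Perturbations of the True Law}

\begin{lem}\label{lem:positive}
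Assume Condition \ref{con:1}. Let $\theta_{n}\to\theta_{0}$ and $A_{n}\to\infty$, and let $v_{n}\in L_{0}^{2}$ have uniformly integrable squares. For large $n$ there are $\tilde{v}_{n}\in L_{0}^{2}$ with $\Pi_{\theta_{n}}\tilde{v}_{n}=\Pi_{\theta_{n}}v_{n}$ and $|\tilde{v}_{n}|\leq A_{n}$, such that $\|\tilde{v}_{n}-v_{n}\|\to0$.
\end{lem}

\begin{proof}
Let $\gamma=(1,f_{\theta_{n}}^{T})^{T}$, $\gamma^{\circ}=\gamma1\{|\gamma|\leq A_{n}\}$ and $v^{\circ}=v_{n}1\{|v_{n}|\leq A_{n}/2\}$. Uniform integrability gives $\E\gamma\gamma^{\circ T}=I+o(1)$ and $\|v_{n}-v^{\circ}\|\to0$. Put
\[
\tilde{v}_{n}=v^{\circ}+\gamma^{\circ T}\big(\E\gamma\gamma^{\circ T}\big)^{-1}\E\big[\gamma(v_{n}-v^{\circ})\big].
\]
Then $\E\gamma\tilde{v}_{n}=\E\gamma v_{n}$, so the mean and the projection are preserved. The coefficient vector of $\gamma^{\circ}$ tends to zero, which gives the other two claims.
\end{proof}

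\begin{lem}\label{lem:shift}
Let $Q_{n}$ be probability measures with $dQ_{n}/dP_{0}=1+g_{n}$ and $\|g_{n}\|\leq c/\sqrt{n}$. Then $Q_{n}^{n}$ is contiguous to $P_{0}^{n}$. For $h\in(L_{0}^{2})^{d}$, under $Q_{n}$,
\[
\sqrt{n}\big(P_{n}h-\E[hg_{n}]\big)\rightsquigarrow\N(0,\E hh^{T}).
\]
\end{lem}

\begin{proof}
The likelihood ratio has second moment $(1+\|g_{n}\|^{2})^{n}\leq e^{c^{2}}$, which gives contiguity. For $u\in\R^{d}$, dominated convergence gives $\sqrt{n}(e^{\mathrm{i}u^{T}h/\sqrt{n}}-1)\to\mathrm{i}u^{T}h$ in $L^{2}(P_{0})$. Since $\E g_{n}=0$,
\[
\E\big[(1+g_{n})e^{\mathrm{i}u^{T}h/\sqrt{n}}\big]=1-\frac{\|u^{T}h\|^{2}}{2n}+\frac{\mathrm{i}u^{T}\sqrt{n}\,\E[hg_{n}]}{n}+o\Big(\frac{1}{n}\Big).
\]
The vector $\sqrt{n}\,\E[hg_{n}]$ is bounded. Taking $n$-th powers proves the limit.
\end{proof}

\subsection*{Proof of Proposition \ref{pro:classical}}

Mean-square continuity gives $\Sigma(\theta)\to\Sigma$. It also shows that $\Sigma(\theta)^{-1/2}(m(\cdot,\theta)-M(\theta))$ converges in $L^{2}(P_{0})$, which implies Condition \ref{con:1}$(iii)$. Inserting $M(\theta)=G(\theta-\theta_{0})+o(|\theta-\theta_{0}|)$ in the definition of $s_{\theta}$ gives Condition \ref{con:2}$(i)$. The coordinates of $-G^{T}\Sigma^{-1}(m(\cdot,\theta)-M(\theta))$ lie in the range of $\Pi_{\theta}$ and converge to those of $\ell$. This gives Condition \ref{con:2}$(ii)$. \qed

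\subsection*{Proof of Proposition \ref{pro:slow}}

Enlarging $\epsilon_{n}$ only strengthens the claim, so assume $\epsilon_{n}\geq n^{-1/4}$. Choose $n_{1}<n_{2}<\cdots$ such that $\rho_{j}=\epsilon_{n_{j}}$ satisfies $\rho_{1}<1/2$ and $2\rho_{j+1}<\min(\rho_{j},1/n_{j})$. Place $N_{j}$ tent functions $\phi_{jl}$ of height one, with disjoint supports and peaks $\theta_{jl}$, inside $(\rho_{j},2\rho_{j})$. Let $X$ consist of independent vectors $U$ and $V_{jl}$, all uniform on $[-4,4]^{2}$. On $\Theta=[-1,1]$ put
\[
m(X,\theta)=U-(\theta,0)^{T}+\sum_{j}\sum_{l\leq N_{j}}\rho_{j}\phi_{jl}(\theta)V_{jl}.
\]
This function is bounded and continuous in $\theta$, with $|m(X,\theta)-U|\leq7|\theta|$ and $M(\theta)=-(\theta,0)^{T}$. Hence Condition \ref{con:1}$(ii)$ and the hypotheses of Proposition \ref{pro:classical} hold at $\theta_{0}=0$. By Theorem \ref{thm:minimax}, $T_{n}$ is efficient. Mean-square continuity also gives $\Pi_{\theta}\to\Pi_{0}$, so (\ref{eq:LQ}) holds.

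Let $n=n_{j}$. With probability tending to one, $|\bar{U}|\leq\rho_{j}$. Given such a value of $\bar{U}$, the events $|P_{n}m(\cdot,\theta_{jl})|\leq1/n$ are independent over $l$. Each requires $\bar{V}_{jl}$ to lie within $1/(n\rho_{j})$ of a point of $[-3,3]^{2}$. Their probabilities therefore have a positive lower bound that depends only on $j$. Choose $N_{j}$ so large that one of them occurs with conditional probability at least $1-1/j$.

At such a peak $\theta$, the sample covariance of $m$ tends to $\Var U$ in probability, because $|m-U|\leq14\rho_{j}$. Thus $\max_{i}|\hat{s}_{\theta}(X_{i})|=O_{p}(1/n)$. The weights $(1+\hat{s}_{\theta}(X_{i}))/n$ are feasible with probability tending to one, and $P_{n}\hat{s}_{\theta}=0$. It follows that $\sup_{\Theta}\Lambda_{n}=o_{p}(1)$.

For $|\theta|\leq\rho_{j}$, the second coordinate of $m$ differs from $U_{2}$ by at most $2/n$. Apply (\ref{eq:dual}) with $u=(0,\bar{U}_{2}/\Var U_{2})^{T}$ to obtain
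\[
\sup_{|\theta|\leq\rho_{j}}\Lambda_{n}(\theta)\leq-\frac{n\bar{U}_{2}^{2}}{2\Var U_{2}}+o_{p}(1).
\]
The right side converges in law to $-\chi_{1}^{2}/2$, which is negative almost surely. \qed

\end{document}
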